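# What Group Labels Are Worth Against Spurious Correlation: Exact Thresholds for Two-Layer Cubic CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Many defenses against spurious correlation, including GroupDRO and progressive data expansion (PDE), use group labels to decide how much each example contributes to the gradient. We determine how much data any such method can save for the two-layer cubic CNN of Deng et al. (2023). We allow any fixed finite family of groups in which the spurious features are strong and the core features are weak but necessary. We work in high dimension, with moderate width, small initialization, small steps and a polynomial training budget.

In this regime, two linear programs give the exact sample thresholds for worst-group generalization. One covers all adaptive reweightings and curricula, and the other covers all adaptive losses of the training outputs. PDE attains the first when its warm-up set solves the linear program. Least squares, with no group labels, attains the second on every instance.

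We also find the limiting trajectory of logistic empirical risk minimization (ERM). With one core feature, let $1/\kappa$ be the fraction of the data in the largest balanced subsample. Then ERM needs at most $(1+o(1))\ln\kappa/\ln\ln\kappa$ times as much data as the best reweighting, and this factor is tight as $\kappa\to\infty$. With two core features, PDE with the optimal warm-up set can beat logistic ERM by an arbitrarily large factor.

## 1 Introduction

A network can fit its training set by using a spurious feature on most examples and memorizing the rest. It then does poorly on the groups in which that feature misleads. The usual remedies subsample the large groups, upweight the groups with high loss (Sagawa et al., 2020a), or upweight the mistakes of an earlier model (Liu et al., 2021). Deng et al. (2023) analyzed a two-layer CNN with cubic activation and showed that ERM learns the spurious feature first. This led them to PDE, which trains on a balanced subset and then gradually adds the remaining data.

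Their stated aim is to use group information as effectively as possible. Their theory covers the early phase of training, so it leaves the underlying question open: *what is the best that any method can do with group labels, and how much better is that than training without them?* An answer has to cover weights that change at every step in response to the network.

We answer the question for their network and for all methods that act through a loss on the training outputs. The data may have any fixed number of core features, spurious features and groups. The results are asymptotic and hold under Condition 2.2, which requires weak core features, moderate width, small initialization, small steps, high dimension and a polynomial training budget. Our contributions are as follows.

- **Exact thresholds.** One linear program gives the best sample threshold of any reweighting method, even with last-layer retraining. A second gives the best threshold of any loss-based method (Theorem 2.3 and Section 3).
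- **An optimal method needs no group labels.** Least squares attains the second threshold on every instance (Theorem 3.1). PDE with an optimally chosen warm-up set attains the first (Theorem 3.2).
- **The trajectory of ERM.** For logistic and similar losses, the accumulated gradient weights follow an explicit piecewise linear path (Theorem 2.4).
- **The value of group labels relative to logistic ERM.**
  - With one core feature, the worst-case saving is a factor $(1+o(1))\ln\kappa/\ln\ln\kappa$, where $\kappa$ measures the imbalance (Theorem 4.1).
  - With two core features, the saving is unbounded, even when a constant fraction of the data can be balanced (Theorem 4.2).

## 2 How Much Data Does Loss-Based Training Need?

### 2.1 Loss-Based Training

Given examples $(\mathbf x_i,y_i)_{i\le N}$ and a model $f(\mathbf x;\mathbf W)$, let $r_i(\mathbf W)=y_if(\mathbf x_i;\mathbf W)$ be the margins. A **run** is gradient descent with momentum $\gamma\in[0,1)$, step sizes $\eta_t\in[0,\eta]$ and arbitrary coefficients $q_i^t$:

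$$
\mathbf D^t=\frac1N\sum_{i=1}^N q_i^t\,\nabla r_i(\mathbf W^t),\qquad
\mathbf W^{t+1}=\mathbf W^t+\eta_t(1-\gamma)\sum_{t'\le t}\gamma^{t-t'}\mathbf D^{t'}. \tag{1}
$$

The coefficients may depend on anything, including the group labels, the initialization and the true features. Thus (1) covers every differentiable objective of the training outputs, even one that changes at each step.

A run is a **reweighting run** if all $q_i^t\ge0$. With a decreasing loss, this includes minibatching, subsampling, GroupDRO and PDE. **ERM** with loss $\ell$ is the run with $q_i^t=-\ell'(r_i(\mathbf W^t))$ and $\eta_t=\eta$.

### 2.2 Data Distribution with Many Features and Groups

**Definition 2.1 (Data model).** An *instance* is a finite set $\mathcal G$ of groups. Group $g$ has a probability $p_g>0$, a label $y_g\in\{\pm1\}$, a core type $c(g)\in[C]$ and a signature $\mathbf s_g\in\mathbb R^K$. Fix orthonormal vectors $\mathbf v_1,\dots,\mathbf v_C,\mathbf v'_1,\dots,\mathbf v'_K\in\mathbb R^d$. An example from group $g$ has the following patches, in any order.

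- **Core feature.** One patch $\beta y_g\mathbf v_{c(g)}$.
- **Spurious features.** For each $k\in[K]$, one patch $y_g s_{g,k}^{1/3}\mathbf v'_k$.
- **Random noise.** One independent patch $\boldsymbol\xi\sim\mathcal N(0,\mathbf I_d/d)$.

Training examples are independent. The three-patch model of Deng et al., with noise level normalized to one, has $C=K=1$ and $s_g=\pm\beta_s^3$. Definition 2.1 also allows class imbalance, dependent attributes, and attributes that are faint or absent in some groups.

Call $\mathbf q\in\mathbb R^{\mathcal G}$ **balanced** if $\sum_gp_gq_g\mathbf s_g=0$. Its mass on type $c$ is
$$m_c(\mathbf q)=\sum_{g:\,c(g)=c}p_gq_g .$$
Let $\mathcal P_+$ and $\mathcal P_\pm$ be the sets of balanced vectors in $[0,1]^{\mathcal G}$ and $[-1,1]^{\mathcal G}$.

We assume throughout that **every core feature is needed**: for each $c$, some nonzero $\mathbf q\in\mathcal P_+$ is supported on groups of type $c$. Equivalently, no linear function of the signature is positive on all groups of that type. Define

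$$
V_\bullet=\max\{v:\ \text{some }\mathbf q\in\mathcal P_\bullet\text{ has }m_c(\mathbf q)=v\text{ for all }c\},\qquad \bullet\in\{+,\pm\}. \tag{2}
$$

Then $0<V_+\le V_\pm$. When $C=1$, $V_+$ is the fraction of the data in the largest balanced subsample. This is the zonoid depth of the origin for the law of the signature (Koshevoy and Mosler, 1997).

### 2.3 The Network and the Feature-Learning Regime

The network is
$$f(\mathbf x;\mathbf W)=\sum_{j=1}^J\sum_p\langle\mathbf w_j,\mathbf x^{(p)}\rangle^3,$$
with independent $\mathcal N(0,\sigma_0^2)$ initial weights. Applying a **head** $\mathbf a\in\mathbb R^J$ means multiplying the output of filter $j$ by $a_j$, as in last-layer retraining (Kirichenko et al., 2023).

**Condition 2.2.** The instance is fixed and $N\to\infty$. For a sufficiently large absolute constant $A$ and a budget $M\ge\sigma_0^{-3}$,

$$
N\beta^3\to\rho\in(0,\infty),\qquad J/\ln N\to\infty,\qquad J=O(\sqrt N),
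$$
$$
\sigma_0=O(1/N),\qquad d\ge M^A,\qquad \eta\le(1-\gamma)M^{-A}.
$$

A run of $T$ steps is **admissible** if $\eta T\le M$, and $|q_i^t|\le M$ and $\|\mathbf W^t-\mathbf W^0\|_F\le M$ throughout.

All parameters can be polynomial in $N$. Since $N\approx\rho/\beta^3$, a threshold in $\rho$ is a sample-size threshold with its exact constant. Our dimension is larger relative to $1/\sigma_0$ than in Deng et al., who take $\sigma_0^2=\mathrm{polylog}(d)/d$.

### 2.4 Understanding the Training Process for Every Loss

The worst-group accuracy is $\mathrm{Acc}_{\rm wg}=\min_g\mathbb P(y_gf(\mathbf x)>0\mid g)$, measured on fresh examples.

**Theorem 2.3 (Lower bounds).** Under Condition 2.2, the following hold with probability tending to one.

(a) If $\rho V_\pm<1$, every iterate of every admissible run has $\mathrm{Acc}_{\rm wg}\le\frac12+o(1)$.

(b) If $\rho V_+<1$, every iterate of every admissible reweighting run has $\mathrm{Acc}_{\rm wg}\le\frac12+o(1)$, under every head.

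The $o(1)$ terms are uniform over runs, iterates and heads.

To describe individual methods, put
$$\omega=\sigma_0\sqrt{2\ln J},\qquad h=3\eta\omega/N,$$
and call $\tau=ht$ the *time* of step $t$. A method **succeeds from time $\tau$** if its smallest worst-group accuracy over the steps $\tau/h\le t\le M/\eta$ tends to $1$ in probability. It **succeeds** if this holds for some fixed $\tau$. It **fails** if, with probability tending to one, all its iterates up to step $M/\eta$ have $\mathrm{Acc}_{\rm wg}\le\frac12+o(1)$. The specific methods analyzed below are admissible up to that step (Lemma A.5).

The **exposure** of example $i$ is $\lambda_i^t=h\sum_{t'<t}q_i^{t'}$. Let $\Lambda_g^t$ be its average over the training examples in group $g$.

A **margin loss** is a convex function $\ell\ge0$ such that:

- $\ell(0)>0$ and $\ell(+\infty)=0$;
- $\varphi=-\ell'$ is Lipschitz, with values in $[0,1]$;
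- $\ell(r)+r$ is bounded below.

Examples are the smoothed hinge and the shifted logistic losses $\ell_b(r)=\ln(1+e^{b-r})$. Define
$$H(q)=\inf_r\{\ell(r)+qr\},\qquad \mathcal H(\mathbf q)=\sum_gp_gH(q_g).$$
For the logistic loss $\ell_0$, $H$ is the binary entropy. For $\mathcal A\subseteq\mathcal G$, let $\mathbf q^{\mathcal A}$ be the unique maximizer of $\mathcal H$ among the vectors of $\mathcal P_+$ supported on $\mathcal A$.

The **entropy path** starts at $\boldsymbol\Lambda(0)=0$ and has right derivative

$$
\boldsymbol\Lambda'(\tau)=\mathbf q^{\mathcal A(\tau)},\qquad
\mathcal A(\tau)=\{g:\ \Lambda_g(\tau)<1\ \text{ and }\ \rho\, m_{c(g)}(\boldsymbol\Lambda(\tau))<1\}. \tag{3}
$$

A group leaves $\mathcal A$ at each breakpoint. So after at most $|\mathcal G|$ linear pieces the path stops, at a time $\tau_{\rm end}$ and a point $\boldsymbol\Lambda^{\rm end}$.

**Theorem 2.4 (Trajectory of ERM).** Under Condition 2.2, consider ERM with a margin loss. Then $\boldsymbol\Lambda^{\lfloor\tau/h\rfloor}\to\boldsymbol\Lambda(\tau)$ in probability, uniformly on bounded time intervals. Moreover:

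(a) If $\rho\,m_c(\boldsymbol\Lambda^{\rm end})=1$ for all $c$ and $\Lambda^{\rm end}_g<1$ for all $g$, ERM succeeds from every time $\tau>\tau_{\rm end}$.

(b) If $\rho\,m_c(\boldsymbol\Lambda^{\rm end})<1$ for some $c$, ERM fails under every head.

**Discussion.** ERM balances the data by itself. The spurious features are fitted quickly, and the loss derivatives then act as the balanced weights of maximum entropy. A group stops contributing when its examples are memorized or its core feature is learned. Group labels allow a different choice of balanced weights. The proofs are in Appendices B and C.

## 3 Theory-Inspired Optimal Training Algorithms

### 3.1 Theoretical Implications

Both theorems rest on an approximate conservation law that holds for every admissible run (Lemma A.2). Up to vanishing errors, it has three consequences.

- **Memorization caps the exposure.** Almost every example has $|\lambda_i|\le1$.
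- **Spurious features force balance.** The vector $\boldsymbol\Lambda$ stays balanced, whichever loss is used.
- **Core features need mass.** Feature $c$ stays at its initial scale until $\rho\,|m_c(\boldsymbol\Lambda)|$ reaches $1$.

These are the constraints of (2). We now show that both linear programs are attained.

### 3.2 Least Squares Is Optimal Among Loss-Based Methods

**Theorem 3.1.** Under Condition 2.2, if $\rho V_\pm>1$, then ERM with the squared loss $\ell(r)=\frac12(1-r)^2$ succeeds.

Suppose that some admissible method, using any side information, succeeds at $\rho$. By Theorems 2.3(a) and 3.1, least squares then succeeds at every $\rho'>\rho$ without knowing the groups.

The gap between $V_\pm$ and $V_+$ can be arbitrarily large. Take $C=K=1$ and signatures $1,2,-1$ with probabilities $\frac{1-\epsilon}2,\frac{1-\epsilon}2,\epsilon$. Then $V_+\le2\epsilon$, whereas $\mathbf q=(1,-\frac12,0)$ gives $V_\pm\ge(1-\epsilon)/4$. Least squares can cancel a spurious feature by pushing back on the examples whose margins are too large.

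### 3.3 PDE with an Optimal Warm-up Set

Deng et al. warm up on equally many examples from each group. Algorithm 1 takes the proportions from (2) instead. It uses the constant step size $\eta$ and the logistic loss averaged over the current training set.

> **Algorithm 1.**
>
> 1. Find $\mathbf q^*\in\mathcal P_+$ attaining $V_+$.
> 2. **Warm-up stage.** Keep $\lfloor q_g^*N_g\rfloor$ of the $N_g$ examples in each group $g$. Train on them until time $2$.
> 3. **Expansion stage.** Add the other examples on any schedule that ends by a fixed time $\tau_1\ge2$. Then continue training on the full set.

**Theorem 3.2.** Under Condition 2.2, if $\rho V_+>1$, then Algorithm 1 succeeds from every time $\tau>\tau_1$.

By Theorem 2.3(b), no admissible reweighting method has a better threshold. The benefit of the warm-up lasts for the whole training budget, and it does not require momentum.

## 4 What Are Group Labels Worth to Logistic ERM?

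### 4.1 One Core Feature

Let $C=1$ and $\kappa=1/V_+$, so the best reweighting has threshold $\rho=\kappa$. The **price** of ERM with loss $\ell$ is
$$\Pi_\ell=\kappa^{-1}\inf\{\rho_0:\ \text{ERM succeeds for all }\rho>\rho_0\}.$$

**Theorem 4.1.** Assume Condition 2.2 and $C=1$.

(a) For every instance and every $b\ge0$, $\Pi_{\ell_b}$ is at most the largest root $R$ of
$$(R-1)(b+\ln R-1)=1+\ln\kappa .$$
In particular, $\Pi_{\ell_0}\le(1+o(1))\ln\kappa/\ln\ln\kappa$, and $\Pi_{\ell_b}\le1+\frac{1+\ln\kappa}{b-1}$ for $b>1$.

(b) For every large $\kappa$ there is an instance with $\pm1$ signatures and $V_+=1/\kappa$ on which logistic ERM fails, under every head, for all $\rho<(1-o(1))\,\kappa\ln\kappa/\ln\ln\kappa$.

(c) The price of a margin loss $\ell$ is bounded over all instances if and only if $\ell(r_0)=0$ for some finite $r_0$. In that case $\Pi_\ell\le r_0/\ell(0)$.

Here $o(1)$ refers to $\kappa\to\infty$.

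The bound in (a) does not depend on the number of groups or spurious features. For example, $\Pi_{\ell_0}<12$ whenever $\kappa\le10^6$. A margin shift $b\gg1+\ln\kappa$ removes almost all of the price.

In the instance of Deng et al., with majority probability $\alpha$, one has $V_+=V_\pm=2(1-\alpha)$. The entropy path is a single segment and the price is $1$. Richer instances are therefore needed to see any saving in samples.

### 4.2 Two Core Features

**Theorem 4.2.** Assume Condition 2.2. For every $0<\epsilon\le1/15$ there is an instance with $C=2$ and one $\pm1$ spurious attribute on which:

- Algorithm 1 and least squares succeed for all $\rho\ge4$;
- ERM with any margin loss fails, under every head, for all $\rho<3/(10\epsilon)$.

In this instance one core type has many minority examples and the other has almost none. A warm-up set can use the minority of the first type to balance the majority of the second. ERM fits the first type too early, and those minority examples then stop supplying gradient.

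## 5 Related Work

One line of work studies the limits of reweighting. Byrd and Lipton (2019) and Sagawa et al. (2020b) showed that importance weights can lose their effect in overparameterized models. The closest impossibility result is that of Zhai et al. (2023). They prove that generalized reweighting gives essentially the ERM solution for linear models and for wide networks in the kernel regime. Theorem 2.3 concerns feature learning, allows signed coefficients and applies at every stopping time within the budget. Theorem 4.2 shows that reweighting and ERM can differ greatly in our regime.

Chatterji et al. (2023) prove that undersampling is minimax optimal in nonparametric settings. Our optimality statements hold instance by instance, for one class of training procedures. Izmailov et al. (2022) found experimentally that ERM learns features competitive with those of robust methods. Section 4 quantifies when this holds in our model.

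A second line changes the loss. The idea of fighting shortcuts by penalizing large margins is due to Pezeshki et al. (2021) and Puli et al. (2023). The latter prove that uniform margins remove the shortcut in an underparameterized linear model. Theorem 3.1 shows that such a loss has the optimal threshold in a nonlinear network that can memorize. The dynamics of spurious features in nonlinear networks are studied by Deng et al. (2023), Qiu et al. (2024), and LaBonte and Muthukumar (2026), each for particular training procedures.

Our proofs use several known ideas.

- The decomposition into feature and noise coordinates follows Cao et al. (2022).
- The conservation law is a perturbed, discrete form of the mirror-flow description of deep diagonal networks (Woodworth et al., 2020; Li et al., 2022).
- Stagewise limits for diagonal networks appear in Berthier (2023), Pesme and Flammarion (2023), and Zhao et al. (2026). We identify our limit by one energy inequality, in the spirit of Brezis and Ekeland (1976).
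- Theorem 3.1 uses a dual certificate, as in sparse recovery (Fuchs, 2004).
- The entropy dual of logistic regression (Collins et al., 2002) and the projection inequality of Csiszár (1975) underlie Theorem 4.1(a).

## 6 Conclusion

For the cubic CNN under Condition 2.2, we found the optimal sample thresholds of reweighting and of general loss-based training. Relative to logistic ERM, reweighting with group labels saves a sublogarithmic factor with one core feature and can save an unbounded factor with two. Relative to least squares, no admissible use of group labels lowers the threshold.

**Limitations and future work.** The lower bounds concern the updates (1) and are not information-theoretic. They do not cover weight decay, data augmentation, penalties on hidden activations, adaptive optimizers, or steps and momentum outside Condition 2.2. The features are orthogonal, the core patches and labels are noiseless, and the second layer is fixed during training. Whether least squares remains optimal with noisy core features or ReLU activations is open.

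## References

- R. Berthier. Incremental learning in diagonal linear networks. *JMLR*, 2023.
- H. Brezis, I. Ekeland. Un principe variationnel associé à certaines équations paraboliques. *C. R. Acad. Sci. Paris*, 1976.
- J. Byrd, Z. Lipton. What is the effect of importance weighting in deep learning? *ICML*, 2019.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.
- N. Chatterji, S. Haque, T. Hashimoto. Undersampling is a minimax optimal robustness intervention in nonparametric classification. *TMLR*, 2023.
- M. Collins, R. Schapire, Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 2002.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
- Y. Deng, Y. Yang, B. Mirzasoleiman, Q. Gu. Robust learning with progressive data expansion against spurious correlation. *NeurIPS*, 2023.
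- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory*, 2004.
- P. Izmailov, P. Kirichenko, N. Gruver, A. G. Wilson. On feature learning in the presence of spurious correlations. *NeurIPS*, 2022.
- P. Kirichenko, P. Izmailov, A. G. Wilson. Last layer re-training is sufficient for robustness to spurious correlations. *ICLR*, 2023.
- G. Koshevoy, K. Mosler. Zonoid trimming for multivariate distributions. *Ann. Statist.*, 1997.
- T. LaBonte, V. Muthukumar. SGD provably prioritizes a shortcut spurious feature in the XOR model. arXiv:2606.30444, 2026.
- Z. Li, T. Wang, J. D. Lee, S. Arora. Implicit bias of gradient descent on reparametrized models: on equivalence to mirror descent. *NeurIPS*, 2022.
- E. Liu et al. Just train twice: improving group robustness without training group information. *ICML*, 2021.
- S. Pesme, N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. *NeurIPS*, 2023.
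- M. Pezeshki et al. Gradient starvation: a learning proclivity in neural networks. *NeurIPS*, 2021.
- A. Puli, L. Zhang, Y. Wald, R. Ranganath. Don't blame dataset shift! Shortcut learning due to gradients and cross entropy. arXiv:2308.12553, 2023.
- G. Qiu, D. Kuang, S. Goel. Complexity matters: dynamics of feature learning in the presence of spurious correlations. arXiv:2403.03375, 2024.
- S. Sagawa, P. W. Koh, T. Hashimoto, P. Liang. Distributionally robust neural networks for group shifts. *ICLR*, 2020a.
- S. Sagawa, A. Raghunathan, P. W. Koh, P. Liang. An investigation of why overparameterization exacerbates spurious correlations. *ICML*, 2020b.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- R. Zhai, C. Dan, Z. Kolter, P. Ravikumar. Understanding why generalized reweighting does not improve over ERM. *ICLR*, 2023.
- J. Zhao, J. Wang, J. Yang, Z. Bai, Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.

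## Appendix A. Proof Preliminaries

**Notation.** Write $\operatorname{avg}_i=\frac1N\sum_i$, and let $g(i)$ be the group of example $i$. Constants in $O(\cdot)$ may depend on the instance, $\rho$ and the loss.

A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(M^{a-A/3})$ for an absolute constant $a$ that does not depend on $A$. Only finitely many such constants occur, and $A$ is chosen last. Note that $N,J,1/\omega\le M$ for large $N$.

Let $\mathbf e_k$ range over the core directions, the spurious directions and the noise directions $\mathbf e_i=y_i\boldsymbol\xi_i$. Put
$$z_{jk}=\langle\mathbf w_j,\mathbf e_k\rangle,\qquad U_k=\sum_jz_{jk}^3,$$
and let $\mathbf U_{\rm sp}\in\mathbb R^K$ collect the spurious coordinates. Then

$$
r_i=\bar r_{g(i)}+U_i,\qquad \bar r_g=\beta^3U_{c(g)}+\langle\mathbf s_g,\mathbf U_{\rm sp}\rangle .
$$

Write this linear relation as $r_i=\sum_kX_{ik}U_k$, and set $\theta_k=\sum_iX_{ik}\lambda_i$. For a noise direction, $\theta_i=\lambda_i$. Finally, define the capacities
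$$B_k^\pm=\omega/\max_j(\pm z_{jk}^0).$$

**Lemma A.1 (Initialization).** With probability tending to one:

1. $|\langle\mathbf e_k,\mathbf e_l\rangle-\mathbf 1_{k=l}|\le d^{-1/3}$ for all $k,l$.
2. $|z_{jk}^0|\in[1/M,\sigma_0\ln N]$ and $B_k^\pm\in[1/\ln N,\sqrt{2\ln J}]$ for all $j,k$.
3. $N_g/N=p_g+o(1)$, $B_c^\pm=1+o(1)$ for each core direction, and $\operatorname{avg}_i(B_i^\pm-1)^2=o(1)$.
4. All singular values of $\mathbf W^0$ lie in $[0.9,1.1]\,\sigma_0\sqrt d$.

*Proof.* Items 1 and 4 and the group frequencies follow from standard concentration bounds. Given the data, the variables $(z_{jk}^0)_j$ are independent $\mathcal N(0,\sigma_0^2\|\mathbf e_k\|^2)$. There are $O(N^{3/2})$ pairs $(j,k)$, and $\mathbb P(|z_{jk}^0|<1/M)=O(\sigma_0^2)=O(N^{-2})$. Also $\mathbb P(\max_j\pm z_{jk}^0<\sigma_0)\le0.9^J$. Together with the Gaussian tail bound, union bounds give item 2.

For fixed $\varepsilon>0$, the maximum of $J$ standard Gaussians exceeds $(1+\varepsilon)\sqrt{2\ln J}$ with probability $o(1)$. It is below $(1-\varepsilon)\sqrt{2\ln J}$ with probability at most $\exp(-J^{\Omega_\varepsilon(1)})$. So $(B_k^\pm-1)^2$, restricted to the event in item 2, has expectation $o(1)$. Markov's inequality gives item 3. ∎

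The rest of the analysis is deterministic. We argue along an arbitrary sequence of outcomes satisfying Lemma A.1, and an arbitrary sequence of admissible runs and steps. This makes all conclusions uniform.

Choose $\varepsilon_N\to0$ so that all but $o(N)$ examples have $|B_i^\pm-1|\le\varepsilon_N$. Call these examples **typical**.

**Lemma A.2 (Conservation law).** For every admissible run there are numbers $\tilde z_{jk}^t=z_{jk}^t+\mathrm{negl}$, with the sign of $z_{jk}^0$, such that

$$
\frac{\omega}{\tilde z_{jk}^t}+\theta_k^t=\frac{\omega}{z_{jk}^0}+\mathrm{negl}. \tag{4}
$$

For a varying step size, the exposures here use the rescaled coefficients defined in the proof.

*Proof.* Put $\eta_t=\eta$ after the run ends, and let
$$\alpha_{t'}=(1-\gamma)\sum_{t\ge t'}\gamma^{t-t'}\eta_t/\eta\in[0,1],\qquad \widetilde{\mathbf W}^t=\mathbf W^0+\eta\sum_{t'<t}\alpha_{t'}\mathbf D^{t'}.$$
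Admissibility gives $|z_{jk}^t|\le2M$ and $\|\mathbf D^t\|_F\le M^{O(1)}$. Summing (1) therefore gives
$$\|\widetilde{\mathbf W}^t-\mathbf W^t\|_F\le\eta\sum_{t'<t}\gamma^{t-t'}\|\mathbf D^{t'}\|_F=\mathrm{negl}.$$
From now on absorb $\alpha_t$ into $q_i^t$ and $\mathbf D^t$. This preserves signs and bounds, and changes nothing when $\eta_t\equiv\eta$.

Let $\Delta\theta_k^t=\theta_k^{t+1}-\theta_k^t$. Column $j$ of $\eta\mathbf D^t$ is $\sum_k(\Delta\theta_k^t/\omega)(z_{jk}^t)^2\mathbf e_k$. Define

$$
\tilde z_{jk}^0=z_{jk}^0,\qquad \tilde z_{jk}^{t+1}=\tilde z_{jk}^t+(\Delta\theta_k^t/\omega)(z_{jk}^t)^2 . \tag{5}
$$

Then $\widetilde{\mathbf w}_j^t=\mathbf w_j^0+\sum_k(\tilde z_{jk}^t-z_{jk}^0)\mathbf e_k$. We have $|\Delta\theta_k^t|/\omega=O(\eta M)$, so $\sum_t|\Delta\theta_k^t|/\omega=O(M^2)$ and $|\tilde z_{jk}^t-z_{jk}^0|=O(M^4)$. Lemma A.1(1) now gives $\tilde z_{jk}^t=z_{jk}^t+\mathrm{negl}$.

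Fix $j,k$ and drop them from the notation. Suppose that up to step $t$, $\tilde z$ has kept its sign and $|\tilde z|\ge M^{-3}$. The increment in (5) is negligible, so $\tilde z^{t+1}/\tilde z^t$ and $z^t/\tilde z^t$ are both $1+\mathrm{negl}$. Hence the sign is kept, and

$$
\frac1{\tilde z^t}-\frac1{\tilde z^{t+1}}=\frac{\Delta\theta^t}{\omega}\cdot\frac{(z^t)^2}{\tilde z^t\tilde z^{t+1}}=\frac{\Delta\theta^t}{\omega}(1+\mathrm{negl}).
$$

Summing proves (4) at step $t+1$. It also gives $1/|\tilde z^{t+1}|\le M+O(M^2)\le M^3$, which closes the induction. ∎

**Corollary A.3.** The following hold at every step of an admissible run.

(a) $-B_k^--\mathrm{negl}\le\theta_k\le B_k^++\mathrm{negl}$.

(b) Let $\varepsilon\in[N^{-1/4},1]$. If $\theta_k\le B_k^+-\varepsilon$, then $z_{jk}\le2\omega/\varepsilon$ for all $j$. Consequently
$$U_k\le\delta_N:=8J\omega^3N^{3/4}=o(1/N).$$
If $\theta_k\ge-B_k^-+\varepsilon$, then $z_{jk}\ge-2\omega/\varepsilon$ and $U_k\ge-\delta_N$.

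(c) $\theta_c=\rho\,m_c(\boldsymbol\Lambda^t)+o(1)$. Every limit point $\boldsymbol\Lambda$ of $\boldsymbol\Lambda^t$ as $N\to\infty$ lies in $\mathcal P_\pm$ and has $\rho\,m_c(\boldsymbol\Lambda)\le1$ for all $c$. For reweighting runs it lies in $\mathcal P_+$.

*Proof.* For (a), apply (4) to the filters with the largest and smallest $z_{jk}^0$.

For (b), a filter with $z_{jk}^0<0$ has $\tilde z_{jk}<0$. Any other filter has $\omega/\tilde z_{jk}\ge\varepsilon-\mathrm{negl}$. The second statement is symmetric.

For (c), part (a) for the noise directions and Lemma A.1(3) give $|\Lambda_g^t|\le1+o(1)$. For a spurious direction,
$$\sum_g(N_g/N)\Lambda_g^ts_{g,k}=\theta_k/N=o(1).$$
For a core direction, $\theta_c=N\beta^3\sum_{c(g)=c}(N_g/N)\Lambda_g^t$, and this is at most $1+o(1)$ by (a). ∎

**Lemma A.4 (Test accuracy).** Fix $\varepsilon>0$ and consider a step of an admissible run.

(a) If $\bar r_g\ge\varepsilon$ for all $g$, then $\mathrm{Acc}_{\rm wg}\to1$.

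(b) If $\theta_c\le1-\varepsilon$ for some $c$, then $\mathrm{Acc}_{\rm wg}\le\frac12+o(1)$. For a reweighting run this holds under every head.

*Proof.* The singular values of $\mathbf W$ lie in $[\frac12,2]\,\sigma_0\sqrt d$. The zero head has accuracy zero, so normalize the head to $\|\mathbf a\|_\infty=1$. The network itself has $\mathbf a=\mathbf 1$. A fresh example from group $g$ has margin

$$
\beta^3\sum_ja_jz_{j,c(g)}^3+\langle\mathbf s_g,\mathbf u\rangle+y_gZ,\qquad Z=\sum_ja_j\langle\mathbf w_j,\boldsymbol\xi\rangle^3,
$$

where $\mathbf u$ does not depend on $g$. Since $\mathbb E|Z|=O(J\sigma_0^3)=o(1)$, part (a) follows.

For (b), Corollary A.3(b) bounds the first term above by $\delta=O(\beta^3J\omega^3)$ on groups of type $c$. For a general head this uses both halves of that statement, which apply because $\theta_c\ge0$ in a reweighting run. A nonzero vector of $\mathcal P_+$ is supported on type $c$, so some group of that type has $\langle\mathbf s_g,\mathbf u\rangle\le0$. Since $Z$ is symmetric, the accuracy on this group is at most $\frac12+\mathbb P(|Z|\le\delta)$.

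Choose $j$ with $|a_j|=1$. The component of $\mathbf w_j$ orthogonal to the other filters has norm at least $\sigma_0\sqrt d/2$. Condition on the part of $\boldsymbol\xi$ orthogonal to this component. Then $Z=\pm Y^3+\text{const}$, where $Y$ is Gaussian with standard deviation at least $\sigma_0/2$. Under cubing, an interval of length $2\delta$ has a preimage of length at most $2\delta^{1/3}$. Thus
$$\mathbb P(|Z|\le\delta)=O(\delta^{1/3}/\sigma_0)=O\big((J/N)^{1/3}\sqrt{\ln J}\big)=o(1).\qquad∎$$

**Lemma A.5 (Energy and descent).**

(a) Every admissible run satisfies $h\sum_{t'<t}\operatorname{avg}_iq_i^{t'}r_i^{t'}\ge-o(1)$.

(b) Suppose that an admissible run is ERM from step $t_1$ on, with a margin loss or the squared loss. Let $L^t=\operatorname{avg}_i\ell(r_i^t)$. Then $L^t\le L^{t'}+\mathrm{negl}$ for $t\ge t'\ge t_1$.

(c) ERM with these losses and Algorithm 1 are admissible up to step $M/\eta$.

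*Proof.* (a) Square (5) and sum over $j,k$. Since $\sum_k\Delta\theta_kU_k=h\sum_iq_ir_i$, each step changes $\|\tilde z\|^2$ by $6\eta\operatorname{avg}_iq_ir_i+\eta\cdot\mathrm{negl}$. Therefore

$$
\|\tilde z^t\|^2=\|z^0\|^2+6\eta\sum_{t'<t}\operatorname{avg}_iq_i^{t'}r_i^{t'}+\mathrm{negl}. \tag{6}
$$

The left side is nonnegative, $\|z^0\|^2=o(1)$, and $h/\eta=o(1)$. This proves (a).

(b) The objective depends on $\mathbf W$ only through the $z_{jk}$. On the ball of radius $2M$ about $\mathbf W^0$, its gradient is therefore bounded and Lipschitz with constants $M^{O(1)}$. We have $\widetilde{\mathbf W}^{t+1}=\widetilde{\mathbf W}^t-\eta\nabla L(\mathbf W^t)$, and $\widetilde{\mathbf W}^t-\mathbf W^t$ is negligible. Hence $L(\widetilde{\mathbf W}^{t+1})\le L(\widetilde{\mathbf W}^t)+\eta\cdot\mathrm{negl}$. Sum over at most $M/\eta$ steps.

(c) Convexity gives $\varphi(r)r\le\ell(0)$ for a margin loss, and $(1-r)r\le\frac14$. So $\operatorname{avg}_iq_ir_i$ is bounded above by a constant for each of these methods. If the run is admissible up to step $t$, then (6) gives $\|\tilde z^t\|^2=O(M)$, and hence $\|\mathbf W^t-\mathbf W^0\|_F=O(\sqrt M)$.

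The coefficients at step $t$ are $O(1)$ for margin losses and for Algorithm 1. For the squared loss they are $O(\sqrt N)$, by (b) and $L^0=O(1)$. The next step is thus negligible, and the run remains admissible. ∎

## Appendix B. Proof of Theorem 2.3

Suppose that (a) is false. Then some sequence of admissible runs and steps has $\mathrm{Acc}_{\rm wg}\ge\frac12+\varepsilon$. By Corollary A.3(c), along a subsequence $\boldsymbol\Lambda^t\to\boldsymbol\Lambda\in\mathcal P_\pm$, with $\rho\,m_c(\boldsymbol\Lambda)\le1$ for all $c$.

Equality for every $c$ would give $V_\pm\ge1/\rho$. So some $\theta_c$ converges to a limit below $1$, which contradicts Lemma A.4(b). The same argument with $\mathcal P_+$ and an arbitrary sequence of heads proves (b). ∎

## Appendix C. Proof of Theorem 2.4

**Lemma C.1 (Convergence).** The group exposures of ERM with a margin loss converge to the entropy path, uniformly on bounded time intervals. If $\Lambda_g(\tau)<1$, every typical example of group $g$ has exposure $\Lambda_g(\tau)+o(1)$ at time $\tau$. This lemma does not use the assumption that every core feature is needed.

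*Proof.* Let $\boldsymbol\Lambda^{(N)}(\tau)$ interpolate the group exposures linearly. Its coordinates are nondecreasing and $1$-Lipschitz. Let $\boldsymbol\Lambda$ be any locally uniform subsequential limit, and define $\mathcal A(\tau)$ from it as in (3). It suffices to show that $\boldsymbol\Lambda$ solves (3).

*Step 1: typical examples in a group move together.* Suppose $\Lambda_g(\tau)=1-2\varepsilon<1$. As long as all typical members of $g$ have $\lambda_i\le1-\varepsilon$, Corollary A.3(b) gives $r_i=\bar r_g+o(1)$ for each of them. Since $\varphi$ is Lipschitz, their exposures agree up to $o(1)$.

The $o(N)$ other members have exposures in $[0,\tau]$. So the typical exposures equal $\Lambda_g^{(N)}+o(1)$, which is at most $1-2\varepsilon+o(1)$. They therefore cannot cross $1-\varepsilon$ by time $\tau$. This proves the second assertion, and shows that $U_i=o(1)$ for these examples.

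*Step 2: a lower bound on the loss.* Let $L^{(N)}(\tau)$ be the training loss at step $\lfloor\tau/h\rfloor$. If $g\in\mathcal A(\tau)$, then $U_{c(g)}=o(1)$ by Corollary A.3. By Step 1, the typical members of $g$ have $r_i=\langle\mathbf s_g,\mathbf U_{\rm sp}\rangle+o(1)$. Since $\ell$ is nonnegative and Lipschitz,

$$
L^{(N)}(\tau)\ge(1-o(1))\sum_{g\in\mathcal A(\tau)}p_g\,\ell(\langle\mathbf s_g,\mathbf U_{\rm sp}\rangle)-o(1).
$$

Lemma F.1(c) gives $\liminf_NL^{(N)}(\tau)\ge\mathcal H(\mathbf q^{\mathcal A(\tau)})$.

*Step 3: the energy inequality.* We have $H(q_i)=\ell(r_i)+q_ir_i$ by Lemma F.1(b). Jensen's inequality within each group and Lemma A.5(a) give, for every fixed $\bar\tau$,

$$
\int_0^{\bar\tau}\sum_g\frac{N_g}{N}H\big((\Lambda_g^{(N)})'\big)\,d\tau\ \ge\ \int_0^{\bar\tau}L^{(N)}\,d\tau-o(1).
$$

The derivatives converge weakly. The integral of the continuous concave function $H$ is weakly upper semicontinuous. Using this on the left, and Fatou's lemma with Step 2 on the right, we obtain

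$$
\int_0^{\bar\tau}\mathcal H(\boldsymbol\Lambda'(\tau))\,d\tau\ \ge\ \int_0^{\bar\tau}\mathcal H(\mathbf q^{\mathcal A(\tau)})\,d\tau. \tag{7}
$$

*Step 4: identification.* By Corollary A.3(c), $\boldsymbol\Lambda(\tau)$ is balanced, $\Lambda_g\le1$ and $\rho\,m_c(\boldsymbol\Lambda)\le1$. By monotonicity, $\Lambda_g$ is constant once $g$ leaves $\mathcal A$. So for almost every $\tau$, the vector $\boldsymbol\Lambda'(\tau)$ lies in $\mathcal P_+$ and is supported on $\mathcal A(\tau)$.

Hence the integrand on the left of (7) is at most the one on the right, and the two agree almost everywhere. The maximizer is unique, so $\boldsymbol\Lambda'=\mathbf q^{\mathcal A(\tau)}$ almost everywhere. This determines $\boldsymbol\Lambda$ one linear piece at a time. ∎

**Lemma C.2 (A learned core persists).** Consider a reweighting run that is admissible up to step $M/\eta$, and fixed times $\tau_0\le\tau_1$. Suppose that:

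- at time $\tau_0$, $\theta_c\to1$ for all $c$;
- at time $\tau_0$, all but $o(N)$ examples have $\lambda_i\le1-\varepsilon$, for a fixed $\varepsilon>0$;
- from time $\tau_1$ on, the run is ERM with a margin loss.

Then the run succeeds from every time $\tau>\tau_1$.

*Proof.* Each $\theta_c$ stays below $1+o(1)$. So the average exposure gained in the entire run after time $\tau_0$ is $o(1)$. By Markov's inequality, all but $o(N)$ examples are typical and keep $\lambda_i\le1-\varepsilon/2$ throughout. Call these examples *quiet*. They satisfy $r_i=\bar r_{g(i)}+o(1)$ at every step.

The same exposure bound gives a step between times $\tau_1$ and $\tau$ at which $\operatorname{avg}_i\varphi(r_i)=o(1)$. At that step, each group has a quiet example with $\varphi(r_i)=o(1)$. Lemma F.1(d) gives $\ell(\bar r_g)=o(1)$ for all $g$.

Every example has $\lambda_i\ge0$, and hence $U_i\ge-\delta_N$ by Corollary A.3(b). So the training loss at that step is $o(1)$. By Lemma A.5(b), it remains $o(1)$.

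The quiet examples then give $\ell(\bar r_g)=o(1)$ for all groups at all later steps. Since $\ell$ is nonincreasing and $1$-Lipschitz, $\bar r_g\ge\ell(0)/2$. Apply Lemma A.4(a). ∎

**Proof of Theorem 2.4.** The convergence is Lemma C.1. Part (a) follows from Lemmas C.1 and C.2 with $\tau_0=\tau_1=\tau_{\rm end}$.

For (b), let $\boldsymbol\Lambda^\infty$ be any limit point of the exposures at step $\lfloor M/\eta\rfloor$. By monotonicity and Corollary A.3(c), the difference $\boldsymbol\Lambda^\infty-\boldsymbol\Lambda^{\rm end}$ lies in $\mathcal P_+$ and is supported on $\mathcal A(\tau_{\rm end})$. Since $\mathbf q^{\mathcal A(\tau_{\rm end})}=0$, Lemma F.1(b) forces this difference to vanish. So $\theta_c$ stays bounded below $1$ by a fixed amount throughout the run, and Lemma A.4(b) applies. ∎

## Appendix D. Proofs of Theorems 3.1 and 3.2

**Proof of Theorem 3.1.** Here $q_i=1-r_i$ and $2L=\operatorname{avg}_iq_i^2$. Write $1/(\rho V_\pm)=1-3\varepsilon$, with $\varepsilon>0$.

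*Step 1: the loss decays.* Since $q_i=q_i^2+q_ir_i$, Corollary A.3(c) and Lemma A.5(a) give
$$1+o(1)\ \ge\ \operatorname{avg}_i\lambda_i^t\ \ge\ 2h\sum_{t'<t}L^{t'}-o(1).$$
Fix a time $\tau_0$. By Lemma A.5(b), for large $N$ we have $L^t\le1/\tau_0$ at every step with $ht\ge\tau_0$. Fix such a step.

*Step 2: a dual certificate.* Put $\theta_c^*=\max\{\theta_c,\ B_c^+-N^{-1/4}\}=1+o(1)$. Consider the linear map
$$\mathbf q\mapsto\Big((m_c(\mathbf q))_c,\ \sum_gp_gq_g\mathbf s_g\Big).$$
Its range is $\mathbb R^C\times\operatorname{span}\{\mathbf s_g\}$, because every core feature is needed. If $\mathbf q^*$ attains $V_\pm$, the map sends $\mathbf q^*/(\rho V_\pm)$ to $((1/\rho)_c,0)$.

The point $\big((\theta_c^*/(N\beta^3))_c,\ \boldsymbol\theta_{\rm sp}/N\big)$ lies in the range and is within $o(1)$ of that image. So it has a preimage $\mathbf q'=\mathbf q^*/(\rho V_\pm)+o(1)$.

Define $\boldsymbol\lambda^*\in\mathbb R^N$ by dividing $Np_gq'_g$ equally among the typical members of group $g$, with $\lambda_i^*=0$ for the other examples. Then $|\lambda_i^*|\le1-2\varepsilon$. Also, $\sum_iX_{ik}\lambda_i^*$ equals $\theta_k^*$ on the core directions and $\theta_k$ on the spurious directions.

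*Step 3: little is memorized.* Setting every $U_c=\beta^{-3}$ and all other coordinates to zero would give every example margin $1$. Hence

$$
\sum_i(\lambda_i-\lambda_i^*)(r_i-1)=\sum_c(\theta_c-\theta_c^*)(U_c-\beta^{-3})+\sum_i(\lambda_i-\lambda_i^*)U_i. \tag{8}
$$

Each core term is nonnegative, since $\theta_c<\theta_c^*$ implies $U_c\le\delta_N$ by Corollary A.3(b).

If $U_i>\delta_N$, the same corollary gives $\lambda_i>B_i^+-N^{-1/4}$. Then $\lambda_i-\lambda_i^*$ is at least $\varepsilon$ for typical $i$, and it is nonnegative for the other examples. The case $U_i<-\delta_N$ is symmetric. The terms with $|U_i|\le\delta_N$ total $o(N)$. So the right side of (8) is at least
$$\varepsilon\sum_{i\text{ typical}}|U_i|-o(N).$$

Corollary A.3(a) and Lemma A.1(3) give $\operatorname{avg}_i\lambda_i^2\le1+o(1)$. By Cauchy–Schwarz, the left side of (8) is at most $3N\sqrt{2L}$.

Finally, $\bar r_g-1=-q_i-U_i$ for each $i$ in group $g$. Summing over the typical members gives
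$$(p_g-o(1))\,|\bar r_g-1|\le(1+3/\varepsilon)\sqrt{2/\tau_0}+o(1).$$
For a large enough constant $\tau_0$, every $\bar r_g\ge\frac12$. Lemma A.4(a) completes the proof. ∎

**Proof of Theorem 3.2.** Let $\pi=\sum_gp_gq_g^*\le1$. The warm-up set has $(\pi+o(1))N$ examples and inherits the bounds of Lemma A.1. The warm-up is logistic ERM for the instance with probabilities $p_gq_g^*/\pi$, omitting empty groups, and with parameter $\rho\pi$. Its own clock runs faster than $\tau$ by a factor $1/\pi+o(1)$. The exposures are the same in both normalizations.

In that instance the constant vector $\frac12$ is balanced, and it maximizes the entropy term by term. So all exposures on the entropy path grow at rate $\frac12$. All core constraints become tight together, when the common exposure is $1/(\rho V_+)<1$. This happens before the warm-up ends.

Examples outside the warm-up set have exposure zero. By Lemma C.1, the hypotheses of Lemma C.2 hold with $\tau_0=2$. ∎

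## Appendix E. Proofs of Theorems 4.1 and 4.2

**Proof of Theorem 4.1.** Let $\mathbf q=\mathbf q^{\mathcal G}$ and $m=m_1(\mathbf q)>0$. If $\rho m>1$, the entropy path stops at time $1/(\rho m)<1$, with all exposures below $1$. Theorem 2.4(a) gives
$$\Pi_\ell\le R:=V_+/m .$$
Note that $R\ge1$. Let $\mathbf q^*$ attain $V_+$.

*Part (a).* For $\ell_b$ we have $H(x)=\operatorname{Ent}(x)+bx$, where $\operatorname{Ent}$ is the binary entropy. The derivative of $\mathcal H$ at $\mathbf q$ in the direction $\mathbf q^*-\mathbf q$ is nonpositive. A coordinate with $q_g\in\{0,1\}$ and $q_g^*\ne q_g$ would make it $+\infty$, so there is none. With $\operatorname{kl}$ the binary relative entropy,

$$
(q_g^*-q_g)\ln\frac{1-q_g}{q_g}=\operatorname{kl}(q_g^*\|q_g)+\operatorname{Ent}(q_g^*)-\operatorname{Ent}(q_g),
$$

where both sides are read as zero if $q_g^*=q_g$. Sum with weights $p_g$ and drop $\operatorname{Ent}(q_g^*)\ge0$. Convexity of $\operatorname{kl}$ and concavity of $\operatorname{Ent}$ give
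$$b(V_+-m)+\operatorname{kl}(V_+\|m)\le\operatorname{Ent}(m).$$

Now $\operatorname{kl}(V_+\|m)\ge m(R\ln R-R+1)$, and $\operatorname{Ent}(m)\le m\ln(e/m)=m(1+\ln\kappa+\ln R)$. Dividing by $m$ yields
$$(R-1)(b+\ln R-1)\le1+\ln\kappa,$$
which proves (a).

*Upper bound in (c).* If $\ell(r_0)=0$, then $H(x)\le r_0x$. By Lemma F.1(b),
$$r_0m\ \ge\ \mathcal H(\mathbf q)\ \ge\ \mathcal H(\varphi(0)\mathbf q^*)\ \ge\ \ell(0)V_+ .$$

*A hard instance.* Let $\kappa\ge2$, let $n\ge5$ be odd, and define $w$ by $w(1+n^{-2})=1/\kappa$. Take three groups with scalar signatures:

| Signature | $1$ | $n$ | $-n^2$ |
|---|---|---|---|
| Probability | $w$ | $p=1-1/\kappa$ | $w/n^2$ |

Balance means $wq_1+pnq_2=wq_3$. So every vector of $\mathcal P_+$ has mass at most $w(1+n^{-2})$, with equality at $(1,0,1)$. Thus $V_+=1/\kappa$.

By the intermediate value theorem, there is $u>0$ for which
$$\mathbf q=(\varphi(u),\ \varphi(un),\ \varphi(-un^2))$$
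is balanced. This vector attains equality in Lemma F.1(c), so it is $\mathbf q^{\mathcal G}$. Its third coordinate is the largest.

Ignoring the core constraint, the path runs until time $1/q_3$. It then stops, because only positive signatures remain. Using $q_3\ge\varphi(0)$ and $pq_2\le wq_3/n$, its final mass is at most

$$
\bar m=\frac1\kappa\left(\frac{\varphi(u)}{\varphi(0)}+\frac1n+\frac1{n^2}\right).
$$

By Theorem 2.4(b), ERM fails under every head when $\rho\bar m<1$. Balance also gives
$$\varphi(un)\le\frac{w}{pn}\le\frac1{2\kappa}. \tag{9}$$

*Converse in (c).* If $\ell>0$ everywhere, then $\varphi>0$ everywhere. Fix $n$ and let $\kappa\to\infty$. By (9), $u\to\infty$, so $\liminf\Pi_\ell\ge1/(n^{-1}+n^{-2})$. Since $n$ is arbitrary, the price is unbounded.

*Part (b).* The logistic loss has $\frac12e^{-r}\le\varphi(r)\le e^{-r}$ for $r\ge0$. So (9) gives $\varphi(u)\le\kappa^{-1/n}$. Let $n$ be the largest odd integer at most $\ln\kappa/\ln\ln\kappa$. Then $\kappa^{-1/n}\le1/\ln\kappa=o(1/n)$, and $\bar m=(1+o(1))/(\kappa n)$.

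To obtain $\pm1$ signatures, take $K=n^2$. Split the group with scalar signature $s$ evenly over the vectors in $\{\pm1\}^K$ with coordinate sum $s$. Averaging over coordinate permutations preserves balance and mass. By uniqueness, $\mathbf q^{\mathcal A}$ is permutation invariant whenever $\mathcal A$ is. For invariant vectors, balance is equivalent to the scalar condition. So $V_+$ and the entropy path are unchanged. ∎

**Proof of Theorem 4.2.** Take four groups:

| Core type | $1$ | $1$ | $2$ | $2$ |
|---|---|---|---|---|
| Signature | $+1$ | $-1$ | $+1$ | $-1$ |
| Probability | $1/3$ | $1/3$ | $1/3-\epsilon$ | $\epsilon$ |

The vector $(0,1-3\epsilon,1,0)$ is balanced and has mass $\frac13-\epsilon>\frac14$ on each type. So $V_\pm\ge V_+>\frac14$, and Theorems 3.1 and 3.2 give the first claim.

Now let $\rho<3/(10\epsilon)$. By strict concavity, $\mathbf q^{\mathcal G}$ depends only on the signature. The first piece of the entropy path therefore ends at a point $(x,x',x,x')$. Balance gives $(\frac23-\epsilon)x=(\frac13+\epsilon)x'$, so $x'\ge\frac32x$. The constraint $\rho(x+x')/3\le1$ gives $x/3\le2/(5\rho)$. At this point,
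$$m_2\le\frac2{5\rho}+\epsilon x'<\frac1\rho .$$

So the piece ends either because $x'=1$ or because the type 1 constraint is tight. In the first case only positive signatures remain, and the path stops. In the second, all later increments are balanced within type 2, and they add at most $2\epsilon(1-x')$ to $m_2$. In both cases
$$m_2(\boldsymbol\Lambda^{\rm end})\le\frac2{5\rho}+2\epsilon<\frac1\rho,$$
and Theorem 2.4(b) applies. ∎

The labels play no role in these constructions. Each group may be split evenly between the two classes.

## Appendix F. Auxiliary Lemma

**Lemma F.1.** Let $\ell$ be a margin loss.

(a) $H$ is continuous and strictly concave on $[0,1]$, and $H(0)=0$.

(b) $H(\varphi(r))=\ell(r)+\varphi(r)r$. Also $\varphi(0)>0$, and $H(\varphi(0)x)\ge\ell(0)x$ for $x\in[0,1]$. Hence $\mathbf q^{\mathcal A}=0$ only if no nonzero vector of $\mathcal P_+$ is supported on $\mathcal A$.

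(c) If $\mathbf q\in\mathcal P_+$ is supported on $\mathcal A$, then for every $\mathbf u\in\mathbb R^K$,
$$\mathcal H(\mathbf q)\le\sum_{g\in\mathcal A}p_g\,\ell(\langle\mathbf s_g,\mathbf u\rangle).$$
Equality holds if $q_g=\varphi(\langle\mathbf s_g,\mathbf u\rangle)$ on $\mathcal A$.

(d) If $\varphi(r_n)\to0$, then $\ell(r_n)\to0$.

*Proof.* (a) As an infimum of affine functions, $H$ is concave and upper semicontinuous. It is finite on $[0,1]$ because $\ell(r)$ and $\ell(r)+r$ are bounded below. Hence it is continuous there, and $H(0)=\inf\ell=0$. If $H$ were affine with slope $r$ on an open interval, Fenchel duality would give $\ell'(r)=-q$ for every $q$ in that interval, which is impossible.

(b) The point $r$ minimizes $r'\mapsto\ell(r')+\varphi(r)r'$. We have $\varphi(0)>0$ because $0$ does not minimize $\ell$. The inequality follows from concavity and $H(\varphi(0))=\ell(0)$. So $\mathcal H(\varphi(0)\mathbf q)>0$ for every nonzero $\mathbf q\in\mathcal P_+$.

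(c) Sum $H(q_g)\le\ell(\langle\mathbf s_g,\mathbf u\rangle)+q_g\langle\mathbf s_g,\mathbf u\rangle$ over $\mathcal A$ with weights $p_g$, and use balance. The equality case follows from (b).

(d) Every limit point of $(r_n)$ in $[-\infty,\infty]$ is either $+\infty$ or a zero of $\varphi$. A zero of $\varphi$ minimizes $\ell$, so $\ell$ vanishes there. ∎
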